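# Item Switching in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit, the cost of changing an action often grows with the number of base arms that are added or dropped. We determine how many such *item switches* are needed for near-minimax regret. With $d$ base arms and a long horizon $T$, the worst-case answer is $\Theta(d\log\log T)$ for matroids, $\Theta(d^{3/2}\log\log T)$ for paths and matchings, and $\Theta(d^2\log\log T)$ for arbitrary action sets. One algorithm attains all three bounds using a linear optimization oracle. For $n\times n$ assignments, we reduce the number of item switches from cubic to nearly quadratic in $n$. We also identify the exact leading constant for every fixed action set.

## 1 Introduction

A learner in a combinatorial semi-bandit repeatedly picks a feasible set of base arms, collects the sum of their rewards, and sees each of those rewards. The feasible sets may be routes in a network, assignments of users to channels, or spanning trees. With $d$ base arms, at most $m$ arms per action, and horizon $T$, the minimax regret is $\tilde\Theta(\sqrt{mdT})$ [6, 15].

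In these applications every changed component has a price, since a link must be set up or a user must be moved. Dong et al. [8] formalized this price as the *item switching cost*, the total Hamming distance between consecutive actions. They studied it for assortment selection and proposed its study in other problems with set-valued actions.

For semi-bandits with gap-free regret, the best bound we know of comes from counting changes of the whole action. The algorithm of Kim et al. [14] changes its action $O(d\log\log T)$ times, so it makes $O(md\log\log T)$ item switches. The lower bound inherited from multi-armed bandits is $\Omega(d\log\log T)$ [21]. The factor $m$ between these bounds can be of order $d$.

We close this gap and show how the answer depends on the action set. Table 1 lists the bounds.

- **Tight bounds for three classes of action sets:** `TOUR-CMAB` has regret $O(\sqrt{mdT\log(dT)})$. It makes $O(d\log\log T)$ item switches on matroids and $O(md\log\log T)$ in general. On paths in acyclic digraphs, matchings in arbitrary graphs, and intersections of two linear matroids, it makes $O(d\min\{m,\sqrt d\}\log\log T)$. We prove a matching lower bound for each class.

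- **The exact constant for every action set:** For fixed $\mathcal A$, the optimal number of item switches is $(\Lambda(\mathcal A)+o(1))\log_2\log T$. Here $\Lambda(\mathcal A)$ is the largest, over the faces of the action polytope, of the length of a shortest walk in the face that uses all of its base arms.

- **Near-linear switching for assignments:** For perfect matchings of $K_{n,n}$, near-minimax regret is attainable with $\tilde O(n^2)$ item switches. This is a polylogarithmic number per base arm.

**Table 1:** Item switches at regret $\tilde O(\sqrt{mdT})$. The first four lower bounds assume $\log T\ge\log^2 d$, and the first three concern the worst member of the class. The last row has $T\to\infty$.

| Action set | Implied by [14] | Upper bound **(this work)** | Lower bound |
|---|---|---|---|
| Matroid bases | $O(md\log\log T)$ | $O(d\log\log T)$ | $\Omega(d\log\log T)$ |
| Paths, matchings and other Pfaffian sets | $O(md\log\log T)$ | $O(d\min\{m,\sqrt d\}\log\log T)$ | $\Omega(d\min\{m,\sqrt d\}\log\log T)$ |
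| Arbitrary | $O(md\log\log T)$ | $O(md\log\log T)$ | $\Omega(md\log\log T)$ |
| $n\times n$ assignments | $O(n^3\log\log T)$ | $O(n^2\log\log T)+n^2\operatorname{polylog}n$ | $\Omega(n^2\log\log T)$ |
| Any fixed $\mathcal A$ | $O(md\log\log T)$ | $\Lambda(\mathcal A)\log_2\log T+O_{\mathcal A}(1)$ | $(\Lambda(\mathcal A)-o(1))\log_2\log T$ |

**Related Work.** For multi-armed bandits, $\Theta(\log\log T)$ batches are necessary and sufficient for near-minimax regret [4, 11, 18]. Simchi-Levi and Xu [21] allow a different cost for each pair of arms and traverse a shortest Hamiltonian path back and forth. Applied to our problem, that method would visit every action, and there may be exponentially many. Agrawal et al. [2] treat multiple plays with switching costs in the gap-dependent asymptotic regime. Dong and Tan [9] charge for each changed base arm under adversarial losses, where the regret is of order $T^{2/3}$.

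Our algorithm uses the best action containing each base arm, as do Kim et al. [14] and, for matchings, Boursier et al. [3]. It weights actions by inverse gaps [1] and is analyzed by an induction over epochs in the manner of [20]. The passage from packing bounds to short spanning trees comes from computational geometry [5, 12], and the Pfaffian description of matchings and matroid parity is classical [16]. Our assignment result uses feedback arc set bounds from [10, 13, 19].

## 2 Problem Formulation

The action set is $\mathcal A\subseteq\{0,1\}^d$ with $d\ge2$. We identify each action with a subset of $[d]$, write $m=\max_{a\in\mathcal A}|a|$, and assume that every arm belongs to some action. The horizon $T\ge4$ is known.

Reward vectors $y_1,\dots,y_T\in[-1,1]^d$ are i.i.d. with unknown mean $\mu$. Their coordinates may be dependent. In round $t$ the learner picks $a_t\in\mathcal A$, earns $\langle a_t,y_t\rangle$, and observes $y_{t,i}$ for $i\in a_t$. Our upper bounds include the usual case of rewards in $[0,1]$. When all actions have the same size, as in all our hard examples, the two reward ranges are equivalent by an affine change.

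**Regret.** Fix an optimal action $a^*$ and let $\Delta(a)=\langle\mu,a^*-a\rangle$. The regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$.

**Item Switching Cost.** The *length* of a sequence of actions is the sum of the Hamming distances between consecutive entries. The item switching cost is
$$\mathcal S(T)=\sum_{t<T}\|a_{t+1}-a_t\|_1 .$$

**Representatives.** A vector $w\in\mathbb R^d$ is *generic* if its $2^d$ subset sums are distinct. For generic $w$, let $a^\circ$ maximize $\langle w,a\rangle$ over $\mathcal A$, and call $g(a)=\langle w,a^\circ-a\rangle$ the *loss* of $a$. The *representative* $a^{(i)}$ is the action of least loss that contains $i$. Define
$$\Gamma(\mathcal A)=\max_{w\text{ generic}}\operatorname{mst}\{a^{(1)},\dots,a^{(d)}\},$$
where $\operatorname{mst}$ is the length of a minimum spanning tree in Hamming distance. Always $\Gamma(\mathcal A)\le2md$.

**Additional Notation.** A *face* is the set of maximizers in $\mathcal A$ of a linear function. In particular $\mathcal A$ is a face. A *covering walk* of a face $F$ is a nonempty sequence of actions in $F$ whose union is $\bigcup_{a\in F}a$. Let $\operatorname{cov}(F)$ be the least length of a covering walk, and let $\Lambda(\mathcal A)=\max_F\operatorname{cov}(F)$. Logarithms are natural unless a base is shown.

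## 3 Low-Switching Algorithm and Regret Analysis

### 3.1 Exploration Along Short Tours

In each epoch, Algorithm 1 builds a weighted list of actions and visits it along a short tour. The list contains all representatives, which ensures that every arm receives some weight. It also contains greedily chosen actions, called *blocks*, each of which explores more than $s$ new arms at once. Blocks supply the simultaneous exploration needed for the $\sqrt{mdT}$ rate, and the threshold $s$ limits their number to $d/s$.

Epochs are numbered downward from $M=\lceil\log_2\log_2T\rceil$. We set $L=18\log(dT)$ and
$$\epsilon_j=2^{2^j+j}\sqrt{\frac{mdL}{T}},\qquad s_j=\lceil2^{j/4}\sqrt m\rceil,\qquad N_j=\frac{36L(s_j+2\sqrt m)^2}{\epsilon_{j-1}^2}. \tag{1}$$
At the end of an epoch, let $\hat\mu_i$ be the average reward of arm $i$ in that epoch, or $0$ if the arm was not observed. The new weight vector is
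$$w_i=\big(\lfloor T\hat\mu_i\rfloor+2^{-i}\big)/T. \tag{2}$$
It is generic because the fractional part of $T\sum_{i\in S}w_i$ determines $S$.

> **Algorithm 1: `TOUR-CMAB`** (play stops after round $T$)
>
> **Initialize:** $w_i=2^{-i}/T$ for all $i$.
>
> **For** $j=M,M-1,\dots,1$:
> 1. With losses computed from $w$, set $\rho(a)=1+g(a)/\epsilon_j$.
> 2. Start the list $\mathcal L$ with the pairs $(a^{(i)},1/\rho(a^{(i)}))$, $i\in[d]$. Set $U=[d]$.
> 3. While some action has more than $s_j$ arms in $U$: let $b$ maximize $(|b\cap U|-s_j)/\rho(b)$, let $\lambda$ be this maximum, add $(b,\lambda)$ to $\mathcal L$, and set $U\leftarrow U\setminus b$.
> 4. Order $\mathcal L$ by a preorder traversal of a minimum spanning tree. Play each entry $(b,\lambda)$ for $\lfloor N_j\lambda\rfloor$ consecutive rounds.
> 5. Update $w$ by (2).
>
> Play the maximizer of $\langle w,a\rangle$ in all remaining rounds.

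**Theorem 1.** *For every action set, Algorithm 1 has regret $\mathcal R(T)=O(\sqrt{mdT\log(dT)})$, and on every run*
$$\mathcal S(T)\le2(\Gamma(\mathcal A)+m)M+22d\sqrt m .$$
*If $\mathcal A$ is the set of bases of a matroid, then $\mathcal S(T)\le10dM$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** Algorithm 1 needs only an oracle for linear optimization over $\mathcal A$. A representative takes one call. The ratio in Step 3 is maximized by Dinkelbach's method [7] in $O(m)$ calls, since its numerator takes at most $m+1$ values.

### 3.2 Paths, Matchings and Pfaffian Sets

Forcing one edge into a path or matching can change almost all of it, so two representatives may be far apart. We show that they nevertheless cannot all be far apart.

Call $\mathcal A$ *Pfaffian* if its actions are exactly the exponent vectors of the monomials of a polynomial
$$P(z)=\operatorname{Pf}\Big(B+\sum_{i=1}^dz_i(u_iv_i^\top-v_iu_i^\top)\Big), \tag{3}$$
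where $B$ is an alternating matrix and $u_i,v_i$ are vectors over some field $\mathbb K$.

The class is closed under coordinate projection, since unwanted variables can be moved into the field. It includes the supports of determinants $\det X$ with $X=B'+\sum_iz_iu_iv_i^\top$, because $\det X=\pm\operatorname{Pf}\left(\begin{smallmatrix}0&X\\-X^\top&0\end{smallmatrix}\right)$. The following action sets are therefore Pfaffian.

- *Perfect matchings of any graph.* Use the Tutte matrix.
- *All matchings of any graph.* Join each vertex to a new copy of itself, put a complete graph on the copies, and project the perfect matchings onto the original edges.
- *Source-to-sink paths in an acyclic digraph.* If $Z$ is the matrix of arc variables, the path polynomial is an entry of $(I-Z)^{-1}$. This entry is a cofactor of $I-Z$, since $\det(I-Z)=1$.
- *Common bases of two matroids represented over the same field*, such as arborescences. Apply the Cauchy–Binet formula to $\det\sum_iz_iu_iv_i^\top$.

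**Theorem 2.** *Every Pfaffian action set satisfies $\Gamma(\mathcal A)=O(d^{3/2})$. Hence Algorithm 1 has $\mathcal S(T)=O(d\min\{m,\sqrt d\}\log\log T)$ on such a set.*

*Proof.* See Appendix A.2. ∎

The main step is a dimension count. Representatives correspond to the leading monomials of the partial derivatives of $P$. As functions of any $k$ chosen variables, these derivatives span a space of dimension $O(k^2)$. The representatives therefore show only $O(k^2)$ patterns on any $k$ arms, which forces many of them to be close together.

### 3.3 Lower Bounds

Every face $F$ is the set of optimal actions for some $\mu\in[-\frac12,\frac12]^d$. Fix such a $\mu$, and choose $\gamma\in(0,1]$ so that all actions outside $F$ have gap at least $\gamma$. For $F=\mathcal A$ we take $\mu=0$ and $\gamma=1$.

**Theorem 3.** *Suppose that an algorithm has regret at most $\kappa\sqrt T$ on every instance with action set $\mathcal A$, where $\kappa\ge1$. Let $0<\beta<1/2$ and $\xi=15\kappa d^2/(\gamma\beta^2)$. Under independent $\pm1$ rewards with mean $\mu$,*
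$$\mathbb E\,\mathcal S(T)\ge(1-2\beta)\operatorname{cov}(F)\Big(\log_2\frac{\log T}{\log\xi}-3\Big).$$

**Corollary 1.** *Fix $C>0$, let $T\ge T_0(C)$ and $\log T\ge\log^2d$, and consider algorithms with regret at most $(d\log T)^C\sqrt T$. For $d\ge20$ and $3\le m\le d/3$, there are action sets with at most $d$ arms and at most $m$ arms per action on which the worst-case value of $\mathbb E\,\mathcal S(T)$ is*

1. *$\Omega(d\log\log T)$, where the actions are the bases of a matroid;*
2. *$\Omega(d\min\{m,\sqrt d\}\log\log T)$, where the actions are paths in an acyclic digraph;*
3. *$\Omega(md\log\log T)$, where the action set is unrestricted.*

*Without a restriction on $m$, the cost is $\Omega(d^{3/2}\log\log T)$ for the perfect matchings of some bipartite graph with at most $d$ edges. For $K_{n,n}$, where $d=n^2$, it is $\Omega(n^2\log\log T)$.*

*Proof.* Both statements are proved in Appendix A.3. ∎

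**Comparison to Previous Work.** The $O(md\log\log T)$ bound implied by [14] is thus optimal for arbitrary action sets. Algorithm 1 improves it by a factor of order $m$ for matroids and of order $\sqrt d$ for perfect matchings of sparse graphs. Corollary 1 also shows that the near-linear dependence on the number of items obtained for assortments in [8] does not extend to paths or matchings in general graphs.

## 4 Extension to the Exact Leading Constant

Theorem 3 is sharp for each action set separately. To show this, we replace the early epochs by shortest covering walks of a shrinking face. As in [21], a repeated walk is traversed in alternating directions.

For nonempty $G\subseteq\mathcal A$, let $F(G)$ be the smallest face containing $G$. The average of $G$ lies in the relative interior of the convex hull of $F(G)$. It is therefore a convex combination of all members of $F(G)$ with positive coefficients. Fix such a combination for each of the finitely many $G$, and choose $H\ge1$ so that every coefficient is at least $1/H$. Let $j_0=\lceil\log_2(mH)\rceil$.

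> **Algorithm 2: `FACE-CMAB`** (if $M\le j_0$, run Algorithm 1 instead)
>
> **Initialize:** $F=\mathcal A$.
>
> **For** $j=M,\dots,j_0+1$:
> 1. If $F$ is the same as in the previous epoch, reverse the previous walk. Otherwise take a shortest covering walk of $F$ with the fewest entries.
> 2. Play each entry for $\lfloor16m^2L/\epsilon_{j-1}^2\rfloor$ rounds, and update $w$ by (2).
> 3. Let $G=\{a\in F:\langle w,a\rangle\ge\max_{b\in F}\langle w,b\rangle-\epsilon_{j-1}/2\}$, and set $F\leftarrow F(G)$.
>
> Continue with Algorithm 1 from epoch $j_0$, using the current $w$, the action set $F$, and only the arms that occur in $F$.

**Theorem 4.** *Algorithm 2 has regret $O(\sqrt{mdT\log(dT)})$ with a universal constant, and on every run*
$$\mathcal S(T)\le\Lambda(\mathcal A)\log_2\log T+O_{\mathcal A}(1).$$
*Conversely, every algorithm with regret $\sqrt T(\log T)^{O(1)}$ on $\mathcal A$ has, on some instance,*
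$$\mathbb E\,\mathcal S(T)\ge\Lambda(\mathcal A)\log_2\log T-O_{\mathcal A}(\log\log\log T).$$

*Proof.* See Appendix A.4. ∎

**Comparison to Previous Work.** For ordinary bandits, $\Lambda(\mathcal A)=2(d-1)$ and each change of arm counts as two item switches. This recovers the $(d-1)\log_2\log T$ behavior in [21]. Theorem 4 extends it to all action sets, with covering walks of faces in the role of Hamiltonian paths.

## 5 Extension to Dense Assignment Problems

Let $\mathcal A$ be the perfect matchings of $K_{n,n}$, so that $d=n^2$ and $m=n$. Here $\Gamma(\mathcal A)\le4n^2$ (Lemma 3), and Theorem 1 gives $O(n^2\log\log T+n^{5/2})$ item switches. The second term comes from the blocks. We reduce it by cutting such matchings into cycles and recombining the cycles into matchings that change slowly.

**Theorem 5.** *For $n\times n$ assignments, there is an algorithm with*
$$\mathcal R(T)\le\sqrt{n^3T\log(nT)}\operatorname{polylog}n\qquad\text{and}\qquad\mathcal S(T)\le O(n^2\log\log T)+n^2\operatorname{polylog}n .$$

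*Proof.* See Appendix A.5. ∎

**Comparison to Previous Work.** Up to logarithmic factors, Theorem 5 retains the regret of [14, 15] and saves a factor $n$ over the switching bound implied by [14]. By Corollary 1, no further polynomial saving is possible.

## 6 Conclusion

We determined the item switching cost of near-minimax learning in combinatorial semi-bandits. Its worst-case dependence on $d$ has exponent $1$ for matroids, $3/2$ for paths and matchings, and $2$ in general. Its leading constant for a given action set is $\Lambda(\mathcal A)$.

Two refinements remain. For horizons that are a large fixed power of $d$, the upper and lower bounds for the three classes differ by a factor $\log\log d$. Also, Algorithm 1 is efficient given an oracle, but we make no running-time claim for Theorems 4 and 5.

## A Appendix

### A.1 Proof of Theorem 1

For a list $\mathcal L$, let $c_i=\max\{\lambda:(b,\lambda)\in\mathcal L,\ i\in b\}$. The regret analysis uses only the following two properties of the list.

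**Lemma 1.** *In epoch $j$, with $s=s_j$,*
$$\sum_{(b,\lambda)\in\mathcal L}\lambda\rho(b)\le2d, \tag{4}$$
$$\sum_{i\in a}c_i^{-1/2}\le(s+2\sqrt m)\rho(a)\qquad\text{for all }a\in\mathcal A. \tag{5}$$

*Proof.* Each representative contributes $1$ to (4). Each block contributes less than the number of arms it removes from $U$. This proves (4).

Fix $a$. Order its arms by listing first those never removed from $U$, of which there are at most $s$, and then the others in reverse order of removal. Every $i\in a$ satisfies $c_i\ge1/\rho(a^{(i)})\ge1/\rho(a)$.

Now let $i$ be the $l$-th arm, with $l>s$. Just before a block removed $i$, at least $l$ arms of $a$ were in $U$. That block maximized the ratio in Step 3, so $c_i\ge(l-s)/\rho(a)$. Hence
$$\sum_{i\in a}c_i^{-1/2}\le\sqrt{\rho(a)}\Big(s+\sum_{l=1}^ml^{-1/2}\Big)\le(s+2\sqrt m)\sqrt{\rho(a)}.$$
Since $\rho(a)\ge1$, this gives (5). ∎

**Concentration.** Let $\nu_i$ be the number of observations of arm $i$ in a completed epoch. This number is fixed when the epoch starts. If $\nu_i\ge1$, Hoeffding's inequality gives $|\hat\mu_i-\mu_i|\le2\sqrt{\log(dT)/\nu_i}$ except with probability $2(dT)^{-2}$. The rounding in (2) adds at most $1/T\le\sqrt{\log(dT)/\nu_i}$. The updated weight then satisfies
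$$|w_i-\mu_i|\le\sqrt{L/(\nu_i+1)}. \tag{6}$$
If $\nu_i=0$, then (6) holds because its left side is at most $2$.

Let $\mathcal E$ be the event that (6) holds for all arms and all completed epochs. Its complement contributes at most $2mT\cdot2dM(dT)^{-2}\le4$ to the regret. We work on $\mathcal E$.

**Induction over Epochs.** Let $w^j$ be the weight vector at the start of epoch $j$, and let $w^0$ be the final one. We claim that
$$|\langle w^j-\mu,a\rangle|\le\tfrac14\big(\epsilon_j+\Delta(a)\big)\qquad\text{for all }a\in\mathcal A. \tag{7}$$
For $j=M$, the left side is at most $2m$, while $\epsilon_M\ge2T\sqrt{mdL/T}\ge8m$.

Assume (7) for $j$. Then
$$g(a)\ge\langle w^j,a^*-a\rangle\ge\tfrac34\Delta(a)-\tfrac12\epsilon_j,$$
$$g(a)\le\Delta(a)-\Delta(a^\circ)+\tfrac14\big(2\epsilon_j+\Delta(a)+\Delta(a^\circ)\big)\le\tfrac54\Delta(a)+\tfrac12\epsilon_j.$$
It follows that
$$\Delta(a)\le\tfrac43\epsilon_j\rho(a)\qquad\text{and}\qquad\rho(a)\le\tfrac32\big(1+\Delta(a)/\epsilon_j\big). \tag{8}$$
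If epoch $j\ge1$ is completed, then $\nu_i+1\ge N_jc_i$. By (1), (5), (6) and (8),
$$|\langle w^{j-1}-\mu,a\rangle|\le\sqrt{\frac L{N_j}}\sum_{i\in a}c_i^{-1/2}\le\frac{\epsilon_{j-1}}6\rho(a)\le\frac{\epsilon_{j-1}+\Delta(a)}4,$$
where the last step uses $\epsilon_{j-1}\le\epsilon_j$. This proves (7).

**Regret Bound.** By (1),
$$\epsilon_j/\epsilon_{j-1}^2=2^{2-j}\sqrt{T/(mdL)}, \tag{9}$$
and $s_j+2\sqrt m\le4\cdot2^{j/4}\sqrt m$. By (4) and (8), the regret of epoch $j$, whether completed or not, is at most
$$N_j\sum_{(b,\lambda)\in\mathcal L}\lambda\Delta(b)\le\tfrac83dN_j\epsilon_j=O\big(2^{-j/2}\sqrt{mdLT}\big).$$
These bounds sum to $O(\sqrt{mdLT})$. The final action has $\rho=1$, so by (8) with $j=0$ it adds at most $\frac43\epsilon_0T=\frac83\sqrt{mdLT}$.

**Switching Bounds.** A preorder traversal has length at most twice that of the tree. Skipping entries of zero duration does not increase this length. Epoch $j$ has at most $d/s_j$ blocks, and each can be attached to the tree of representatives at cost at most $2m$. Moving to the next epoch or to the final action also costs at most $2m$. Therefore
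$$\mathcal S(T)\le\sum_{j=1}^M\Big(2\Gamma(\mathcal A)+\frac{4md}{s_j}+2m\Big)\le2(\Gamma(\mathcal A)+m)M+22d\sqrt m .$$

Now let $\mathcal A$ be the bases of a matroid, and let $b$ be the base of least loss containing a given independent set $I$. Suppose that $e\in b\setminus(I\cup a^\circ)$. By symmetric exchange there is $f\in a^\circ\setminus b$ such that $b-e+f$ and $a^\circ-f+e$ are both bases. Since $w_e\ne w_f$, one of them contradicts the optimality of $b$ or of $a^\circ$. Thus $b\subseteq I\cup a^\circ$, and $\|b-a^\circ\|_1\le2|I|$.

This applies to each representative with $|I|=1$. It applies to each block with $I=b\cap U$, because a base of smaller loss containing $I$ would have a larger ratio in Step 3. The sets $I$ of different blocks are disjoint, and $a^\circ$ is itself a representative. The star centered at $a^\circ$ therefore has length at most $4d$, which gives $\mathcal S(T)\le(8d+2m)M\le10dM$. ∎

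### A.2 Proof of Theorem 2

**Lemma 2.** *Let $\mathcal A$ be Pfaffian and let $w$ be generic. For every $R\subseteq[d]$ of size $k\ge1$, there are at most $6k^2$ distinct sets $a^{(i)}\cap R$.*

*Proof.* Let $X$ be the matrix in (3). We use the standard identity
$$\operatorname{Pf}\big(X+t(uv^\top-vu^\top)\big)=\operatorname{Pf}(X)\big(1+t\,v^\top X^{-1}u\big).$$
It shows that $P$ is multilinear and that
$$Q_i:=\partial P/\partial z_i=P\cdot v_i^\top X^{-1}u_i .$$
Let $\mathbb L=\mathbb K(z_l:l\notin R)$, and regard $\mathbb K(z_1,\dots,z_d)$ as a vector space over $\mathbb L$.

We first bound the dimension of the span of the $Q_i$. Since $P$ is nonzero and multilinear, some assignment of zeros and ones to the variables in $R$ turns $X$ into an invertible matrix $X_0$ over $\mathbb L$. Write $X=X_0+WDW^\top$, where $W$ has the $2k$ columns $u_l,v_l$ for $l\in R$, and $D$ is a $2k\times2k$ matrix. Two applications of the resolvent identity give
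$$X^{-1}=X_0^{-1}-X_0^{-1}WYW^\top X_0^{-1},\qquad Y=D-DW^\top X^{-1}WD.$$
Hence
$$Q_i=(v_i^\top X_0^{-1}u_i)\,P-\sum_{p,q=1}^{2k}(v_i^\top X_0^{-1}W)_p\,(W^\top X_0^{-1}u_i)_q\;PY_{pq}.$$
The coefficients lie in $\mathbb L$, and the functions $P$ and $PY_{pq}$ do not depend on $i$. The $Q_i$ thus span a space of dimension at most $1+4k^2$.

Next, order all monomials by their $w$-weight, breaking ties lexicographically. This total order is compatible with multiplication. The leading monomial of $Q_i$ is $\prod_{l\in a^{(i)}\setminus\{i\}}z_l$.

Let $I\subseteq[d]\setminus R$ be such that the sets $a^{(i)}\cap R$, $i\in I$, are distinct. Suppose that $\sum_{i\in I}h_iQ_i=0$ is a nontrivial relation over $\mathbb L$. After clearing denominators, each $h_i$ is a polynomial in the variables outside $R$. For $h_i\ne0$, the variables from $R$ in the leading monomial of $h_iQ_i$ are exactly those in $a^{(i)}\cap R$. These leading monomials are distinct, so the largest one cannot cancel, a contradiction.

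The $Q_i$ with $i\in I$ are therefore independent, and $|I|\le1+4k^2$. The indices $i\in R$ add at most $k$ further sets. ∎

We use Haussler's packing lemma in its shatter-function form ([12]; see [17, Section 5.3]).

> Suppose that a family of subsets of $[d]$ has at most $6k^2$ distinct intersections with every set of size $k\ge1$. Then, for $1\le r\le d$, any subfamily with pairwise Hamming distances at least $r$ has at most $C_0(d/r)^2$ members, where $C_0$ is a universal constant.

By Lemma 2, any $N\ge2$ distinct representatives include two at distance at most $d\sqrt{C_0/N}$. Join these two by an edge, discard one of them, and repeat. This builds a spanning tree of length at most
$$d\sqrt{C_0}\sum_{N=2}^dN^{-1/2}\le2\sqrt{C_0}\,d^{3/2}.$$
The switching bound follows from Theorem 1, together with $\Gamma(\mathcal A)\le2md$ and $\sqrt m\le\min\{m,\sqrt d\}$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

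**Time Windows.** Set $Q=\xi\sqrt T$, $t_0=\lfloor Q\rfloor$ and $t_{j+1}=\lfloor Q\sqrt{t_j}\rfloor$. By induction,
$$t_j\le Q^{2-2^{-j}}\le\xi^2T^{1-2^{-j-1}}.$$
Thus $t_j\le T$ for all $j\le J:=\lfloor\log_2(\log T/\log\xi)\rfloor-2$. We may assume $J\ge1$, since otherwise the theorem is trivial. For $0\le j<J$, we have $t_{j+1}\ge\frac{14}{15}Q\sqrt{t_j}$ and $t_j\le\sqrt{Tt_j}$. Hence
$$t_{j+1}-2t_j\ge12\kappa d^2\beta^{-2}\sqrt{Tt_j}. \tag{10}$$

**Change of Measure.** Fix $j<J$ and an arm $i$ that occurs in $F$. Let $E$ be the event that $i$ is played at most $2t_j$ times in the first $t_{j+1}$ rounds. Let $\mathbb P'$ be the law obtained by raising $\mu_i$ by $\delta=1/(4\sqrt{2t_j})$. Under $\mathbb P'$, every action without $i$ has gap at least $\delta$. The regret assumption and (10) give
$$\mathbb P'(E)\le\frac{\kappa\sqrt T}{\delta(t_{j+1}-2t_j)}\le\frac{\beta^2}{2d^2}.$$

Generate the successive observations of each arm from a separate i.i.d. sequence. Then $E$ is determined by the first $2t_j$ observations of arm $i$, the sequences of the other arms, and the algorithm's randomness. For one observation of arm $i$, the likelihood ratio $d\mathbb P/d\mathbb P'$ has second moment
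$$1+\frac{\delta^2}{1-(\mu_i+\delta)^2}\le1+\frac{16\delta^2}7$$
under $\mathbb P'$. For $2t_j$ observations, the second moment is at most $e^{1/7}\le2$. The Cauchy–Schwarz inequality now gives $\mathbb P(E)\le\sqrt{2\mathbb P'(E)}\le\beta/d$.

**Covering Walks.** Under $\mu$, the expected number of rounds with $a_t\notin F$ is at most $\kappa\sqrt T/\gamma$. By Markov's inequality, this number exceeds $t_0$ with probability at most $\beta$.

Consequently, with probability at least $1-2\beta$, every arm of $F$ is played more than $t_j$ times in the window $(t_j,t_{j+1}]$, while at most $t_0\le t_j$ rounds use actions outside $F$. On this event, the actions from $F$ played in the window form a covering walk. By the triangle inequality, the switching cost within the window is at least $\operatorname{cov}(F)$. Summing over the $J$ disjoint windows proves Theorem 3. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $F=\mathcal A$, $\gamma=1$ and $\beta=1/4$. The assumptions give $\log\xi=O_C(\sqrt{\log T})$, so $\mathbb E\,\mathcal S(T)=\Omega(\operatorname{cov}(\mathcal A)\log\log T)$. It remains to bound $\operatorname{cov}(\mathcal A)$ in each case.

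*Matroids and assignments.* Every arm outside the first action of a covering walk must be inserted, so $\operatorname{cov}(\mathcal A)\ge d-m$. Apply this to the uniform matroid and to $K_{n,n}$.

*Paths.* Let $k=\lfloor\sqrt{d/3}\rfloor$ and $\ell=\min\{k,\lfloor(m-1)/2\rfloor\}$. Take $k$ paths of $\ell$ arcs from the source to $x_1,\dots,x_k$, and $k$ paths of $\ell$ arcs from $x'_1,\dots,x'_k$ to the sink. These paths share only the source and the sink. Add all $k^2$ arcs $x_p\to x'_q$.

There are at most $d$ arcs and exactly $k^2$ actions, each of size $2\ell+1$. Every action has an arc that belongs to no other action, and any two actions are at distance at least $2\ell$. Thus $\operatorname{cov}(\mathcal A)\ge2\ell(k^2-1)$.

*Bipartite matchings.* Let $k=\lfloor\sqrt{d/5}\rfloor$. Take two trees, each consisting of a center with $k$ legs of $2k$ edges. Join every leaf of the first tree to every leaf of the second. The graph is bipartite and has $5k^2$ edges.

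Choosing the leg into which each center is matched determines a perfect matching, and that matching uses the edge between the leaves of the two chosen legs. There are thus $k^2$ perfect matchings, each with an edge of its own, at pairwise distance at least $4k$. Hence $\operatorname{cov}(\mathcal A)\ge4k(k^2-1)$.

*Arbitrary sets.* Let $\ell=2^h$ be the largest power of two below $m$, and let $q=\lfloor d/(3\ell)\rfloor$. Use $2q\ell$ shared arms indexed by $[q]\times\mathbb F_2^h\times\mathbb F_2$. For each $(c,u)\in[q]\times\mathbb F_2^h$, form an action from the arms $(c,x,\langle u,x\rangle)$, $x\in\mathbb F_2^h$, and one private arm.

This uses $3q\ell\le d$ arms, and the $q\ell$ actions are at pairwise distance at least $\ell$. Thus $\operatorname{cov}(\mathcal A)\ge\ell(q\ell-1)=\Omega(md)$. ∎

### A.4 Proof of Theorem 4

For the lower bound, apply Theorem 3 with $\beta=1/\log T$ to a face attaining $\Lambda(\mathcal A)$. Then $\log\xi=O_{\mathcal A}(\log\log T)$, which gives the claim.

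For the upper bound, we may assume $M>j_0$, since otherwise Theorem 1 suffices. We work on the event that (6) holds in every completed epoch. Its complement costs at most $4$, as before. Since $\Delta$ is affine and nonnegative on $\mathcal A$, the definition of $H$ gives
$$\max_{a\in F(G)}\Delta(a)\le H\max_{a\in G}\Delta(a). \tag{11}$$

**Regret Bound.** We claim that at the start of each epoch $j\ge j_0$, we have $a^*\in F$ and $\Delta\le H\epsilon_j$ on $F$. This holds for $j=M$. After a completed epoch $j>j_0$, inequality (6) gives
$$|\langle w-\mu,a\rangle|\le\epsilon_{j-1}/4\qquad\text{for all }a\in F. \tag{12}$$
Hence $a^*\in G$ and $\Delta\le\epsilon_{j-1}$ on $G$. By (11), the claim holds for $j-1$.

The chosen walk has at most $d$ entries. Indeed, if it has more than one entry, any entry without an arm of its own could be deleted at no extra length. By (9), the regret of epoch $j>j_0$ is at most
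$$d\cdot\frac{16m^2L}{\epsilon_{j-1}^2}\cdot H\epsilon_j=64mH\,2^{-j}\sqrt{mdLT}.$$
These bounds sum to at most $64\sqrt{mdLT}$.

The faces are nested, so at epoch $j_0$ inequality (12) implies (7) on the current face. That face contains $a^*$, so gaps within it are the true gaps. Appendix A.1 therefore bounds the remaining regret by $O(\sqrt{mdLT})$.

**Switching Bound.** Each epoch $j>j_0$ costs at most $\Lambda(\mathcal A)$. Empty epochs occur only at the beginning, and reversing a walk requires no transition. The face changes at most $d$ times because each change lowers its dimension, and each change costs at most $2m$. Everything after epoch $j_0+1$ costs $O(md(j_0+1))$. The total is $\Lambda(\mathcal A)M+O_{\mathcal A}(1)$. ∎

### A.5 Proof of Theorem 5

In this section, $\tilde O$ hides powers of $\log n$ only. We call the two sides of $K_{n,n}$ rows and columns.

Fix a generic $w$, and relabel the columns so that $a^\circ=\{(v,v):v\in[n]\}$. View an edge $(u,v)$ with $u\ne v$ as an arc $u\to v$ with cost $w_{uu}-w_{uv}$. A perfect matching corresponds to a set of vertex-disjoint directed cycles, and its loss is their total cost. Every directed cycle $C$ has positive cost, which we denote by $g(C)$.

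**Lemma 3.** *$\Gamma(\mathcal A)\le4n^2$.*

*Proof.* The representative of an arc $u\to v$ consists of that arc and a cheapest path from $v$ to $u$. Let $u'$ precede $u$ on this path. Since all cycles have positive cost, the part from $v$ to $u'$ is also a cheapest path.

Bypassing $u$ therefore gives the representative of $u'\to v$, or $a^\circ$ if $u'=v$. This operation changes four edges and shortens the cycle. At most $n^2$ such links connect all representatives to $a^\circ$. ∎

The next lemma uses the following result of Seymour [19] and Even et al. [10].

> There is $\alpha\ge1$ with $\alpha=O(\log^2n)$ and the following property. Suppose that the arcs of a directed multigraph on $n$ vertices carry nonnegative values $x_e$ that sum to at least one on every directed cycle. Then the graph can be made acyclic by deleting at most $\alpha\sum_ex_e$ arcs.

**Lemma 4 (Extracting cycles).** *Let $b_1,\dots,b_k$ be perfect matchings of loss at most $\theta$. Let $Y$ be a disjoint union of $k$ sets of $p$ arcs, where the $l$-th set is contained in $b_l$. Put $K=32\alpha n^2/p$. Then there are $X\subseteq Y$ with $|X|\ge|Y|/2$ and directed cycles $C_e\ni e$ for $e\in X$ such that*

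- *each vertex lies on $C_e$ for at most $K$ arcs $e\in X$, and*
- *$\sum_{e\in X}g(C_e)\le K\theta$.*

*Proof.* Superpose the arcs of $b_1,\dots,b_k$, and mark one copy of each arc in $Y$. At every vertex, the in-degree equals the out-degree and is at most $k$. Let $q=K/k$. Delete directed cycles with at most $q$ marked arcs for as long as possible. The degrees remain balanced.

Suppose that $y$ marked arcs remain. Give them value $1/q$ and give the other arcs value $0$. By the quoted result, there is a vertex order with at most $\alpha y/q$ backward arcs.

We bound the number of backward arcs from below, as in [13]. The marked arcs are distinct, and at most $2n$ of them span any given distance in the order. At least half of them therefore span distance at least $y/(4n)$. Some cut between consecutive positions is then crossed by at least $y^2/(8n^2)$ arcs. By degree balance, half of all arcs crossing this cut point backward. Hence $y^2/(16n^2)\le\alpha y/q$, which gives $y\le|Y|/2$.

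Let $X$ be the set of deleted marked arcs, and let $C_e$ be the deleted cycle containing the marked copy of $e$. Each deleted cycle is used at most $q$ times, and each vertex lies on at most $k$ deleted cycles. The undeleted arcs form a union of cycles and so have nonnegative total cost. The deleted cycles thus cost at most $k\theta$ in total. Both conclusions follow. ∎

**Lemma 5 (Scheduling cycles).** *Let $X$, $K$ and the cycles $C_e$ be as in Lemma 4. There is a sequence of $\tilde O(K)$ perfect matchings, of length $\tilde O(n^2)$ and total loss $\tilde O(K\theta)$, whose union contains at least half of $X$.*

*Proof.* **Step 1: Grouping.** Let $D=\lceil|X|/n\rceil$, so that $D\le n\le K$. Split $X$ into at most $2n$ chunks, each consisting of at most $D$ arcs with a common tail. Assign the chunks independently and uniformly to $\lceil K/D\rceil$ groups.

The *load* of a vertex in a group is the number of arcs $e$ in the group for which $C_e$ contains the vertex. Each chunk contributes at most $D$ to a load, and each load has mean at most $D$. By a Chernoff bound and a union bound, some assignment has all loads at most an integer $K'$ with $D\le K'=O(D\log n)$.

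Fix a nonempty group, and let $S$ be the set of rows that are tails of its chunks. Over all groups, $\sum|S|\le2n$. Superpose the cycles of the group and add diagonal edges to obtain a $K'$-regular bipartite multigraph $Z$. Its loss $g(Z):=K'\langle w,a^\circ\rangle-\langle w,Z\rangle$ is the sum of $g(C_e)$ over the group.

**Step 2: Contraction.** Suppose that the distinct edges at rows outside $S$ contain an undirected cycle. Shift multiplicities alternately along it, in a direction that does not increase $g(Z)$, until one edge disappears. Repeating this makes those edges a forest. It preserves regularity and leaves the edges at $S$ unchanged.

A row outside $S$ with only one neighbor forms a component of $Z$ together with that neighbor. Set these pairs aside, and let $n'$ rows and $n'$ columns remain. The forest has $2n'-|S|$ vertices, and each of its $n'-|S|$ rows has at least two neighbors. Since a forest has fewer edges than vertices, fewer than $|S|$ of its rows have three or more neighbors. Add these rows to $S$ to obtain a set $S'$ with $|S'|\le2|S|$.

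Deleting $S'$ leaves a collection of trees, called *cells*, in which every row has exactly two neighbors. Each cell has one more column than it has rows, so there are $|S'|$ cells. For any column $v$ of a cell, the cell minus $v$ has a unique perfect matching, obtained by rooting the cell at $v$ and matching each row to its child. The matchings for $v$ and $v'$ differ exactly on the path between them.

Contracting the cells gives a $K'$-regular bipartite multigraph between $S'$ and the cells. By König's theorem, it splits into $K'$ perfect matchings. Every perfect matching of the contracted graph extends uniquely through the cells and the pairs set aside. Let $z_{uc}$ be the number of edges between row $u$ and cell $c$, counted with multiplicity.

**Step 3: Phases.** Let $\ell=\lceil D/(16|S|)\rceil$. A *phase* is the following random sequence of $\ell$ perfect matchings.

1. Choose one of the $K'$ contracted matchings uniformly.
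2. For each matched pair $(u,c)$, draw $\ell$ of its $z_{uc}$ edges independently and uniformly. Sort them by the position of their column in a fixed preorder of $c$.
3. Form the $h$-th perfect matching by taking the $h$-th edge of every pair and extending.

During a phase, each edge of a cell is switched at most twice. Each row of $S'$ changes partner fewer times than its cell has columns. A phase therefore has length $O(n)$, including the move to the next phase.

The pair $(u,c)$ is matched with probability $z_{uc}/K'$. Each edge copy at $S'$ is thus used $\ell/K'$ times per phase in expectation. The degree equations determine the usage of the forest edges linearly from the usage of the edges at $S'$. The expected sum of the matchings in a phase is therefore $(\ell/K')Z$, and their expected total loss is $(\ell/K')g(Z)$.

If $z_{uc}\ge\ell$, a given edge between $u$ and $c$ appears in a phase with probability at least
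$$\frac{z_{uc}}{K'}\Big(1-\big(1-z_{uc}^{-1}\big)^\ell\Big)\ge\frac{\ell}{2K'}.$$
Run $\lceil2K'\log(4n^2)/\ell\rceil$ independent phases. With probability at least $3/4$, all such edges appear. By Markov's inequality, with probability at least $1/2$ the total loss is $O(\log n)\,g(Z)$. Fix an outcome with both properties.

**Step 4: Totals.** Each group uses $O(|S|\log^2n)$ phases and $O(K'\log n)$ matchings. Summing over the groups gives length $\tilde O(n^2)$, a total of $\tilde O(K)$ matchings, and loss $\tilde O(K\theta)$.

An arc of a group can be missed only if it belongs to a pair $(u,c)$ with $u\in S$ and $z_{uc}<\ell$. The number of such arcs is at most $2|S|^2(\ell-1)\le|S|D/8$. If $D=1$, then $\ell=1$ and no arc is missed. If $D>1$, then $nD\le2|X|$, so at most $nD/4\le|X|/2$ arcs are missed in total. ∎

**Lemma 6.** *There is $\eta\ge1$ with $\eta=O(\log n)$ such that the following holds for every $\theta>0$ and $p\in[n]$. Some sequence of $\tilde O(n^2/p)$ perfect matchings has length $\tilde O(n^2)$ and total loss $\tilde O(n^2\theta/p)$, and every perfect matching of loss at most $\theta$ has at most $\eta p$ edges outside its union.*

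*Proof.* Start the sequence with $a^\circ$, and let $U_1$ be the set of all arcs. In step $h$, choose a maximal collection of disjoint $p$-subsets of $U_h$, each contained in a perfect matching of loss at most $\theta$. Let $Y_h$ be their union. By maximality, every perfect matching of loss at most $\theta$ has fewer than $p$ arcs in $U_h\setminus Y_h$.

If $Y_h$ is empty, stop. Otherwise, append the sequence given by Lemmas 4 and 5, which covers at least a quarter of $Y_h$. Let $U_{h+1}$ be the uncovered part of $Y_h$.

The process stops after $O(\log n)$ steps, and every edge that is never covered lies in some $U_h\setminus Y_h$. Summing the bounds of Lemma 5 over the steps proves the lemma. ∎

**The Algorithm.** Run Algorithm 1 with one change. In epochs $j\ge2\log_2n$ we have $s_j\ge n$, so the list consists of representatives only, and we keep it.

In each of the remaining $O(\log n)$ epochs, replace Step 3 as follows. For all powers of two $1\le p\le n$ and $1\le r\le2n$, apply Lemma 6 with $\theta=r\epsilon_j$, and add each resulting matching to the list with weight $p/r$. Finally, multiply every weight in the list by $4\eta$.

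**Regret Bound.** By Lemma 6, each pair $(p,r)$ contributes
$$4\eta\cdot\frac pr\cdot\tilde O\Big(\frac{n^2}p\Big)(1+r)=\tilde O(n^2)$$
to $\sum\lambda\rho(b)$. So (4) holds with $\tilde O(d)$ in place of $2d$.

To verify (5), consider the weights before they are multiplied by $4\eta$. If $\rho(a)>n$, the representatives alone give
$$\sum_{i\in a}c_i^{-1/2}\le n\sqrt{\rho(a)}\le\sqrt n\,\rho(a).$$

Otherwise, choose a power of two $r\in[\rho(a),2\rho(a))$. Then $g(a)\le r\epsilon_j$, so for each power of two $p\le n$, at most $\eta p$ edges of $a$ have $c_i<p/r$. We claim that the $l$-th smallest value $c_i$ on $a$ is at least $l/(4\eta\rho(a))$. For $l\le\eta$, this follows from $c_i\ge1/\rho(a)$. For $l>\eta$, take the largest power of two $p$ with $\eta p<l$. Then the $l$-th smallest value is at least $p/r\ge l/(4\eta\rho(a))$. Summing over $l$ gives
$$\sum_{i\in a}c_i^{-1/2}\le4\sqrt{\eta n\rho(a)}.$$

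After multiplication by $4\eta$, the sum is at most $2\sqrt n\,\rho(a)$ in both cases, which implies (5). Appendix A.1 now gives the regret bound of Theorem 1 multiplied by $\operatorname{polylog}n$.

**Switching Bound.** By Lemma 3, each unchanged epoch costs $O(n^2)$. By Lemmas 3 and 6, the list of each modified epoch has a spanning tree of length $\tilde O(n^2)$. There are $O(\log n)$ modified epochs, so
$$\mathcal S(T)\le O(n^2\log\log T)+n^2\operatorname{polylog}n. \qquad∎$$
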